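\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{Def}{Definition}
\newtheorem{The}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Optimal Bias-Variance Trade-off\\ in Data Acquisition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An analyst who buys data from privacy-sensitive agents must decide how often to sample those who are expensive. Liao, Su, Ziani, Wierman and Huang showed that the rule minimizing a worst-case combination of bias and variance is constant up to a threshold in virtual cost, and then falls as the inverse square root of virtual cost. Their proof solves a discretized zero-sum game case by case and passes to a limit. We prove the same theorem, with the same constants, by completing one square and integrating one pointwise inequality. The argument treats all budgets at once and needs neither discretization nor optimality conditions. We also show that a sign condition on the bias, which is built into their objective, cannot be dropped.
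\end{abstract}

\section{Introduction}

The people most reluctant to reveal their data may be those whose data matter most to an estimate. An analyst who ignores them incurs bias, and one who samples them rarely incurs variance. On an online platform there is a further effect: people who stay away still lose privacy when others share correlated data, and this changes the price of their participation \cite{acemoglu}.

\citet{liao} combined these effects in one model. Their main result (Theorem 2 there) gives the optimal truthful mechanism for any target participation rates. Agents with low virtual cost $\phi$ are selected with a common probability, and the rest with probability proportional to $1/\sqrt{\phi}$. The derivation is much longer than this answer suggests. It discretizes the costs, obtains the best responses of the analyst and an adversary from the KKT conditions, proves four auxiliary claims, checks an equilibrium in six cases and subcases, and returns to continuous costs by a limit. In this paper, \emph{we derive the optimal rule from one identity and the AM--GM inequality.}

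\textbf{Contributions.} We give a self-contained proof of their theorem (Theorem~\ref{thm:main} below) and recover its constants (Corollary~\ref{cor:regimes}). All the steps just listed are replaced by Lemma~\ref{lem:core}, whose proof takes under a page. Three observations make this possible. First, the adversary's choices at different costs interact only through the mean of the data. After we complete the square in that mean, the upper bound is immediate and the lower bound is a pointwise inequality. Second, if the threshold may lie anywhere in $(0,\infty]$, even outside the range of virtual costs, then small and large budgets are no longer separate cases. Third, the constraint that probabilities be at most one is handled by adding a constant to the adversary's strategy. This replaces the longest case in \cite{liao}, where the two players have different thresholds that must be compared.

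The proof also gives the optimal value, and uniqueness when the threshold is finite. The objective is exactly the one minimized in \cite{liao}. That objective presumes that the non-participants' mean is at least the participants' mean. We make this condition explicit, and show in Remark~\ref{rem:sign} that the theorem is false without it.

\textbf{Related Literature.} The survey problem originates with \citet{roth}, who obtain an inverse square root rule after dropping the squared mean from the variance. \citet{chenzheng} use a similar approximation in a prior-free setting. The closest predecessor of \cite{liao} is \citet{chen}, who keep the squared mean and solve the full-participation problem exactly. They too use a discrete game, KKT conditions and a limit. The form of the rule, the functions $Q,R,G$ below, and the use of an adversary who is truncated linear in virtual cost all come from \cite{chen,liao}. Our contribution is the proof of optimality.

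The tools are classical. The payment argument is that of \citet{myerson}, and the bias and variance calculation follows \cite{liao}; we include both proofs. Square root sampling rules go back to \citet{neyman}, and completing the square is a standard way to linearize a variance. For a separable objective, capped sampling probabilities can be verified by summing a pointwise inequality, as in \citet[Theorem 3]{aronow}. Our numbering of and comments on \cite{liao} refer to its 2021 arXiv text, not to the journal version.

\section{System Model}

We recall the model of \cite{liao}. There are $s$ agents, and a fraction $q_i>0$ of them belong to group $i\in\{1,\dots,I\}$. Each has a verifiable data point $x\in\{0,1\}$ and a private cost $c\in[c_{\min},c_{\max}]\subset[0,\infty)$. In group $i$ the cost has a known positive density $f_i$ and distribution function $F_i$. The analyst does not know $p_i(c)=\Pr[x=1\mid i,c]$. All functions are taken to be measurable.

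Fix target participation rates $\theta_i\in(0,1]$. Put $\theta=\sum_i q_i\theta_i$, and define $\hat c_i$ by $F_i(\hat c_i)=\theta_i$. An agent who stays off the platform suffers a leakage cost $g_i(c)$. One who joins receives a benefit $w$, and bears the cost $c$ if her data is selected and $h_i(c)$ otherwise. The quantities $g_i,h_i,w$ may depend on the participation rates and on the correlation strengths. Agents are non-atomic and the target is fixed, so we evaluate these quantities at the target and suppress the dependence.

\begin{assumption}[Privacy Costs]\label{a:privacy}
For each $i$, $h_i(c)=b_ic$ with $b_i\in[0,1]$, and $\Delta_i=h_i-g_i$ is continuous and strictly increasing.
\end{assumption}

This is the part of Assumptions 1 and 2 of \cite{liao} that we use. A mechanism selects an agent in group $i$ who reports $\tilde c$ with probability $A_i(\tilde c)\in[0,1]$, and pays her $P_i(\tilde c)\in\mathbb{R}$ if she is selected. Her expected utility from joining is
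\begin{equation}\label{eq:utility}
\bar u_i(\tilde c\mid c)=A_i(\tilde c)\bigl[P_i(\tilde c)-(1-b_i)c\bigr]-h_i(c)+w .
\end{equation}
She joins if and only if $\max_{\tilde c}\bar u_i(\tilde c\mid c)\ge -g_i(c)$.

\section{Mechanism Design}

\subsection{Problem Statement}

The analyst estimates the population mean $\mu$ by the Horvitz--Thompson estimator \cite{ht},
\[
\hat\mu=\frac1N\sum_{k=1}^N\frac{x_k\,\mathbf 1\{k\text{ is selected}\}}{A^k},
\]
where $A^k$ is the selection probability of participant $k$. As in \cite{liao}, the $N=s\theta$ participants are independent draws from the participating population and are selected independently.

\begin{Def}[Feasibility]
A mechanism is feasible if it is truthful, meaning $\bar u_i(c\mid c)\ge\bar u_i(\tilde c\mid c)$ for all $i,c,\tilde c$; a fraction $\theta_i$ of each group $i$ joins; the expected total payment is at most the budget $B$; and participants have positive selection probabilities, so that $\hat\mu$ is defined.
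\end{Def}

Let $m$ and $m_0$ be the means of the data among participants and non-participants, with $m_0=1$ by convention if $\theta=1$. Fix a weight $\gamma\in(0,1]$. (For $\gamma=0$ the objective below would not depend on $A$.)

\begin{Def}[Worst-Case Bias-Variance Trade-off]\label{def:T}
$T(A)$ is the supremum of
\[
\gamma\operatorname{Var}(\hat\mu)+(1-\gamma)\,|\operatorname{Bias}(\hat\mu)|
\]
over all $(p_i)$ with $m_0\ge m$. The quantity $T^\uparrow(A)$ is the same supremum with each $p_i$ also required to be non-decreasing.
\end{Def}

The analyst seeks a feasible mechanism with the smallest trade-off. The restriction in $T^\uparrow$ is Assumption 3 of \cite{liao}. We will see that one rule minimizes both $T$ and $T^\uparrow$.

\subsection{Payment Function}

\begin{Def}[Virtual Cost]
The virtual cost in group $i$ is $\phi_i(c)=(1-b_i)\bigl(c+F_i(c)/f_i(c)\bigr)$.
\end{Def}

From now on we regard $A$, $p$ and $\phi$ as random variables on the types $(i,c)$ with $c\le\hat c_i$, with expectation
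\[
\E[Y]=\frac1\theta\sum_i q_i\int_{c_{\min}}^{\hat c_i}Y_i(c)f_i(c)\,dc .
\]
The variable $\phi$ is non-negative and integrable, since $\int_{c_{\min}}^{\hat c_i}\phi_if_i=(1-b_i)\hat c_i\theta_i$. Set
\[
l=\sum_i q_i\theta_i\bigl(\Delta_i(\hat c_i)-w\bigr),\qquad \beta=\frac{B/s-l}{\theta}.
\]
We keep the standing assumption $\beta>0$ of \cite{liao}.

\begin{Lem}\label{lem:pay}
Under Assumption~\ref{a:privacy}:
\begin{enumerate}[label=(\roman*)]
\item In every feasible mechanism, the participants in group $i$ are the agents with $c\le\hat c_i$, and $\E[\phi A]\le\beta$.
\item If each $A_i$ is non-increasing with values in $(0,1]$, and $\E[\phi A]\le\beta$, then $A$ is feasible with the payments
\begin{equation}\label{eq:pay}
P_i(c)=(1-b_i)c+\frac{1}{A_i(c)}\Bigl(\Delta_i(\hat c_i)-w+(1-b_i)\int_c^{\hat c_i}A_i(y)\,dy\Bigr).
\end{equation}
\end{enumerate}
\end{Lem}

These are the payments of \cite[Theorem 1]{liao}. The proof is in Appendix~\ref{app:pay}.

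\section{Optimization of the Worst-Case Bias-Variance Trade-off}

\subsection{Characterizing the Trade-off}

Put $\kappa=s\theta(1-\theta)(1-\gamma)/\gamma\ge0$ and
\begin{equation}\label{eq:J}
J(A,p)=\E[p/A]-(\E p)^2+\kappa(1-\E p)\in(-\infty,\infty].
\end{equation}

\begin{Lem}\label{lem:T}
Under Assumption~\ref{a:privacy}, every feasible mechanism satisfies
\begin{equation}\label{eq:T}
T(A)=\frac{\gamma}{s\theta}\sup_{0\le p\le1}J(A,p).
\end{equation}
The same holds for $T^\uparrow$, with the supremum over $p$ that are non-decreasing in cost within each group.
\end{Lem}

The proof is in Appendix~\ref{app:T}. The right side of \eqref{eq:T} is the expression in Lemma 1 of \cite{liao}, which is the function minimized in their Theorem 2.

\subsection{Optimal Allocation Rule}

\begin{assumption}[Regularity]\label{a:regular}
Each $\phi_i$ is non-decreasing.
\end{assumption}

This is Assumption 4 of \cite{liao} without its differentiability requirement. For $u\in(0,\infty]$ define
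\[
Q(u)=\E\min\{\phi,\sqrt{u\phi}\},\qquad
R(u)=\kappa+2\,\E\min\{1,\phi/u\},\qquad
G(u)=\frac{Q(u)}{\max\{1,R(u)\}},
\]
where $Q(\infty)=\E\phi$ and $R(\infty)=\kappa$. The constants of the optimal rule are
\begin{equation}\label{eq:constants}
\hat\phi=\max\{u\in(0,\infty]:G(u)\le\beta\},\qquad
\chi=\frac1{\max\{1,R(\hat\phi)\}},\qquad
\eta=\chi\sqrt{\hat\phi}.
\end{equation}

\begin{The}\label{thm:main}
Under Assumptions~\ref{a:privacy} and~\ref{a:regular}, the maximum in \eqref{eq:constants} exists. The allocation rule
\begin{equation}\label{eq:rule}
A_i^*(c)=\begin{cases}
\chi, & \text{if } \phi_i(c)\le\hat\phi,\\[2pt]
\eta/\sqrt{\phi_i(c)}, & \text{if } \phi_i(c)>\hat\phi,
\end{cases}
\end{equation}
with the payments \eqref{eq:pay}, is feasible and minimizes both $T$ and $T^\uparrow$ among feasible mechanisms. If $\hat\phi<\infty$, then $\E[\phi A^*]=\beta$, and every optimal rule equals $A^*$ for almost all participants with $\phi>0$.
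\end{The}

When $\hat\phi=\infty$, the second line of \eqref{eq:rule} is never used. The theorem rests on the following lemma, which involves no mechanism design. Both are proved in Appendix~\ref{app:main}.

\begin{Lem}\label{lem:core}
Let $\phi\ge0$ be any integrable random variable, and let $\kappa\ge0$ and $\beta>0$. Then $\hat\phi$ exists, and the rule \eqref{eq:rule} satisfies $\E[\phi A^*]\le\beta$, with equality if $\hat\phi<\infty$. Moreover, there are a real number $v$ and a non-decreasing $[0,1]$-valued function $p^*$ of $\phi$ such that
\begin{equation}\label{eq:saddle}
J(A^*,p)\le v\le J(A,p^*)
\end{equation}
for all random variables $p\in[0,1]$ and $A\in(0,1]$ with $\E[\phi A]\le\beta$. If $\hat\phi<\infty$, the second inequality is strict unless $A=A^*$ almost surely on $\{\phi>0\}$.
\end{Lem}

Since the law of $\phi$ is arbitrary, the case $\kappa=0$ also solves both the discrete and the continuous minimax problem for moment estimation in \cite{chen}.

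In \cite[Appendix C]{liao} the constants are listed separately for three budget regimes, in terms of $Q_c=\theta Q$ and $R_c=\gamma\theta R$. That list follows from \eqref{eq:constants}, as we check in Appendix~\ref{app:cor}. Let $\phi_{\min}$ and $\phi_{\max}$ be the essential infimum and supremum of $\phi$, and let $H=Q/R$, with $H(0)=0$.

\begin{Cor}\label{cor:regimes}
Under Assumptions~\ref{a:privacy} and~\ref{a:regular}, suppose that $\beta<\E\phi$, so that the analyst cannot afford to select every participant.
\begin{enumerate}[label=(\roman*)]
\item If $\beta<H(\phi_{\min})$, then $A^*=\beta/(\sqrt\phi\,\E\sqrt\phi)$ almost surely.
\item If $H(\phi_{\min})\le\beta<H(\phi_{\max})$, then $\hat\phi$ is the unique solution of $G(u)=\beta$. With $\phi'$ the unique solution of $H(u)=\beta$,
\[
\chi=\min\Bigl\{1,\frac{\beta}{Q(\phi')}\Bigr\},\qquad
\eta=\frac{\beta-\chi\,\E[\phi\,\mathbf 1\{\phi\le\hat\phi\}]}{\E[\sqrt\phi\,\mathbf 1\{\phi>\hat\phi\}]}.
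\]
\item If $\beta\ge H(\phi_{\max})$, then the constant rule $\beta/\E\phi$ is optimal.
\end{enumerate}
\end{Cor}

\begin{remark}\label{rem:sign}
The derivation of \eqref{eq:T} in \cite[Appendix B]{liao} uses $m_0\ge m$ and infers it from the monotonicity of the $p_i$. The inference is valid when all $\theta_i$ are equal, because the groups then carry the same weights in $m$ and in $m_0$. It can fail otherwise, which is why Definition~\ref{def:T} states the condition. No proof can avoid it: Appendix~\ref{app:sign} gives an instance, satisfying all the assumptions of \cite{liao}, in which $A^*$ is not optimal once $m_0\ge m$ is deleted from the definition of $T^\uparrow$.
\end{remark}

\section{Concluding Remarks}

The proof explains why the optimal rule has a flat part. After the square is completed in \eqref{eq:square}, the adversary gains $1/A-1/\chi$ for each unit of $p$, apart from a penalty on the mean. Agents selected with probability above $\chi$ offer the adversary nothing, so the analyst does not pay to go above that level. Below it, the analyst faces the classical problem of minimizing $\E[1/A]$ under a linear budget, which produces the inverse square root. We leave open the optimal rule when participation rates differ and the bias may have either sign.

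\appendix

\section{Proof of Lemma~\ref{lem:pay}}\label{app:pay}

Fix a group $i$, drop its index except in $\theta_i$, and put $U(c)=A(c)[P(c)-(1-b)c]$. By \eqref{eq:utility}, truthfulness means
\begin{equation}\label{eq:IC}
U(c)\ge U(\tilde c)+(1-b)(\tilde c-c)A(\tilde c)\qquad\text{for all }c,\tilde c.
\end{equation}
If \eqref{eq:IC} holds, then $U$ is a maximum of affine functions with slopes in $[-1,0]$. It is therefore Lipschitz, with derivative $-(1-b)A$ almost everywhere, and
\begin{equation}\label{eq:envelope}
U(c)=U(\hat c)+(1-b)\int_c^{\hat c}A(y)\,dy .
\end{equation}
Conversely, if $A$ is non-increasing, then $\int_c^{\tilde c}A\ge(\tilde c-c)A(\tilde c)$, so \eqref{eq:envelope} implies \eqref{eq:IC}.

In a truthful mechanism, an agent joins exactly when $U(c)-\Delta(c)+w\ge0$. This function of $c$ is continuous and strictly decreasing. Hence a participation rate of $\theta_i$ forces the participants to be $[c_{\min},\hat c]$, and so
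\begin{equation}\label{eq:marginal}
U(\hat c)\ge\Delta(\hat c)-w .
\end{equation}
Conversely, equality in \eqref{eq:marginal} gives the rate $\theta_i$. By \eqref{eq:envelope} and Fubini's theorem, the expected payment per member of the group is
\[
\int_{c_{\min}}^{\hat c}\bigl[(1-b)cA(c)+U(c)\bigr]f(c)\,dc
=\theta_iU(\hat c)+\int_{c_{\min}}^{\hat c}\phi(c)A(c)f(c)\,dc .
\]
Summing over groups, the expected total payment is at least $s(l+\theta\,\E[\phi A])$, with equality if \eqref{eq:marginal} is tight in every group. Since $B=s(l+\theta\beta)$, this proves (i). The payments \eqref{eq:pay} satisfy \eqref{eq:envelope} and make \eqref{eq:marginal} tight, which proves (ii). \hfill$\square$

\section{Proof of Lemma~\ref{lem:T}}\label{app:T}

Each of the $s\theta$ independent summands of $\hat\mu$ has mean $m=\E p$ and second moment $\E[p/A]$. Thus $\operatorname{Var}(\hat\mu)=(\E[p/A]-m^2)/(s\theta)$. Since $\mu=\theta m+(1-\theta)m_0$, the absolute bias is $(1-\theta)|m_0-m|$.

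Fix $p$ on the participants. Subject to $m\le m_0\le1$, the absolute bias is largest when $p=1$ on all non-participants, and it then equals $(1-\theta)(1-m)$. This choice leaves the variance unchanged and preserves monotonicity in each group. The weighted sum of variance and bias is then $\frac{\gamma}{s\theta}J(A,p)$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:core} and Theorem~\ref{thm:main}}\label{app:main}

Let $A\in(0,1]$ be any random variable with $\E[\phi A]\le\beta$.

\paragraph{Choosing the threshold.}
By dominated convergence, $G$ is continuous on $(0,\infty]$, and $G(u)\le Q(u)\to0$ as $u\to0$. So $\hat\phi$ exists, and $G(\hat\phi)=\beta$ if $\hat\phi<\infty$. Put $z=\phi/\hat\phi$, with $z=0$ if $\hat\phi=\infty$. Then
\[
A^*=\frac{\chi}{\max\{1,\sqrt z\}},\qquad \E[\phi A^*]=\chi\,Q(\hat\phi)=G(\hat\phi)\le\beta .
\]
Either $\E[\phi A^*]=\beta$ or $z$ vanishes identically, so
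\begin{equation}\label{eq:budget}
\E[zA]\le\E[zA^*].
\end{equation}

\paragraph{The upper bound.}
Let
\begin{equation}\label{eq:t}
t=\frac{1/\chi-\kappa}{2}=\max\Bigl\{\frac{1-\kappa}{2},\ \E\min\{1,z\}\Bigr\}.
\end{equation}
Completing the square in \eqref{eq:J} gives the identity
\begin{equation}\label{eq:square}
J(A,p)=\kappa+t^2-(\E p-t)^2+\E\Bigl[p\Bigl(\frac1A-\frac1\chi\Bigr)\Bigr].
\end{equation}
Since $A^*\le\chi$ and $p\le1$, it follows that
\[
J(A^*,p)\le v:=\kappa+t^2+\E\Bigl[\frac1{A^*}-\frac1\chi\Bigr].
\]
The number $v$ is finite because $\sqrt z$ is integrable.

\paragraph{The lower bound.}
By \eqref{eq:t}, $\E\min\{1,z\}\le t\le1$. The intermediate value theorem therefore gives $a\in[0,1]$ such that
\[
p^*=\min\{1,z+a\}\quad\text{satisfies}\quad \E p^*=t .
\]
If $\chi<1$, then $t=\E\min\{1,z\}$, and we take $a=0$. We claim that, pointwise,
\begin{equation}\label{eq:pointwise}
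p^*\Bigl(\frac1A-\frac1\chi\Bigr)+\frac{zA}{\chi^2}\ \ge\ \Bigl(\frac1{A^*}-\frac1\chi\Bigr)+\frac{zA^*}{\chi^2}.
\end{equation}
Where $z\ge1$, we have $p^*=1$ and $A^*=\chi/\sqrt z$. There \eqref{eq:pointwise} is the AM--GM inequality $1/A+zA/\chi^2\ge2\sqrt z/\chi$.

Where $z<1$, we have $A^*=\chi$, so the right side is $z/\chi$. Also $(p^*-z)(1/A-1/\chi)\ge0$: the first factor vanishes if $\chi<1$, and both factors are non-negative if $\chi=1$. So the left side is at least
\[
z\Bigl(\frac1A+\frac{A}{\chi^2}-\frac1\chi\Bigr)\ge\frac z\chi,
\]
again by AM--GM. This proves \eqref{eq:pointwise}. Taking expectations, and using \eqref{eq:square} with $\E p^*=t$ and then \eqref{eq:budget}, we get
\[
J(A,p^*)\ge v+\frac{\E[zA^*]-\E[zA]}{\chi^2}\ge v .
\]
Both uses of AM--GM are strict where $z>0$ and $A\ne A^*$. This completes the proof of Lemma~\ref{lem:core}.

\paragraph{Returning to the mechanism.}
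By Assumption~\ref{a:regular}, within each group $A^*$ is non-increasing in cost and $p^*$ is non-decreasing. So $A^*$ is feasible by Lemma~\ref{lem:pay}(ii), and $p^*$ is allowed in both suprema of Lemma~\ref{lem:T}. For any feasible $A$, Lemma~\ref{lem:pay}(i) and \eqref{eq:saddle} now give
\[
T^\uparrow(A^*)\le T(A^*)\le\frac{\gamma v}{s\theta}\le T^\uparrow(A)\le T(A).
\]
Thus $A^*$ minimizes both objectives, with optimal value $\gamma v/(s\theta)$. Uniqueness follows from the strictness statement in Lemma~\ref{lem:core}. \hfill$\square$

\section{Proof of Corollary~\ref{cor:regimes}}\label{app:cor}

The function $Q$ is non-decreasing, and strictly increasing on $(0,\phi_{\max}]$. On $(0,\infty)$, the function $R$ is positive and non-increasing. Hence $H$ and $G=\min\{Q,H\}$ have the same monotonicity as $Q$. Both are continuous and tend to $0$ at $0$.

In (i), $\phi_{\min}>0$ and $R(\phi_{\min})=\kappa+2$, so $G(\phi_{\min})=H(\phi_{\min})>\beta$. Thus $\hat\phi<\phi_{\min}$, and $\E[\phi A^*]=\beta$ gives $\eta=\beta/\E\sqrt\phi$.

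In (ii), $G(\phi_{\max})=\min\{\E\phi,H(\phi_{\max})\}>\beta$. So $G=\beta$ and $H=\beta$ have unique solutions $\hat\phi$ and $\phi'$, both below $\phi_{\max}$. If $R(\hat\phi)\ge1$, then $\phi'=\hat\phi$ and $\beta/Q(\phi')=\chi\le1$. Otherwise $\chi=1$, $\phi'<\hat\phi$ and $Q(\phi')<Q(\hat\phi)=\beta$. The formula for $\eta$ restates $\E[\phi A^*]=\beta$.

In (iii), $G(\phi_{\max})\le\beta$, so $\hat\phi\ge\phi_{\max}$ and $A^*=\chi\le\beta/\E\phi<1$ almost surely. The constant rule $\beta/\E\phi$ is feasible, and increasing $A$ cannot increase $J$. \hfill$\square$

\section{Proof of Remark~\ref{rem:sign}}\label{app:sign}

Take two groups of equal size with costs uniform on $[2,3]$, and let $h_i(c)=c/2$, $g_i=0$ and $w=0$. Then $\phi_i(c)=c-1$. Let $\theta_1=1$ and $\theta_2=1/9$, so that group 2 contains one tenth of the participants and all the non-participants. Choose $\gamma$ so that $\kappa=1$, and $B$ so that $\beta=G(9/16)$. Then $\hat\phi=9/16$, $\chi=1/3$ and $A^*=1/(4\sqrt\phi)$.

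Now allow all non-decreasing $p_1,p_2$. By the calculation in Appendix~\ref{app:T}, the weighted sum of variance and absolute bias is $\gamma/(s\theta)$ times
\[
L=\E[p/A]-m^2+|m_0-m| .
\]
Write $e_j=\E[\mathbf 1\{i=j\}/A]$, and consider any rule with $A\le1/3$ and $e_2<9/10$. Fix $m_0$. Monotonicity forces $p_2\le m_0$ on participants. Raising $p$ on participants so that $m$ grows by $\delta$ adds at least $3\delta$ to the first term of $L$, and removes at most $3\delta$ from the other two together. So $L$ is largest at $p_1\equiv1$, $p_2\equiv m_0$, where
\[
L=e_1+m_0e_2-\frac{(9+m_0)^2}{100}+\frac{9(1-m_0)}{10}.
\]
This decreases in $m_0$, so the worst case is $e_1+9/100$, which does not depend on $A_2$.

The rule $A^*$ has $A^*\le1/4$ and $e_2\le4\sqrt2/10<9/10$. Scale $A_2^*$ down slightly, and spend the savings on scaling $A_1^*$ up. The new rule is feasible by Lemma~\ref{lem:pay}(ii), still has $A\le1/3$ and $e_2<9/10$, and has a smaller $e_1$. It is therefore strictly better than $A^*$ for this enlarged worst case. \hfill$\square$

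\end{document}
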